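# Constant Depth Parallel Bayesian Inference in Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when inference in a chain network can be done in constant, rather than logarithmic, parallel depth. Fix a finite state space and the allowed transitions; the probabilities and the evidence are arbitrary parts of the input. If the permutation groups generated by the transitions are all solvable, then threshold circuits of constant depth and polynomial size find an exact most probable explanation, and all posterior marginals to any inverse-polynomial relative error. This covers every hidden Markov model with at most four states and every left-to-right model, with no mixing assumption. In all other cases, both problems are complete for $\mathrm{NC}^1$. In particular, for any fixed number of states, an exact most probable explanation can be found in Boolean depth $O(\log n)$, arithmetic included.

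## 1 INTRODUCTION

A chain is the standard example of a Bayesian network that looks sequential, since each message is computed from the one before it. Pennock (1998) showed that pointer jumping nevertheless finds all marginals in $O(\log n)$ rounds of arithmetic. He extended the method to junction trees, and asked about other queries, including the most probable explanation (MPE).

This paper asks whether the $\log n$ rounds are needed. Suppose that many numbers can be added or multiplied in one round, as they can in a threshold circuit. Constantly many rounds are known to suffice in two extreme cases. A chain that mixes rapidly can be processed in short windows. A deterministic chain is a finite automaton, which can be simulated in constant depth if its groups are solvable (Barrington and Thérien 1988).

A general chain with evidence falls under neither case. It may forget some distinctions quickly and others slowly, and later evidence can make an exponentially unlikely history the dominant one.

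We show that permutations are still the only obstacle. Inference in any chain with a fixed number of states reduces to constantly many rounds of two operations: arithmetic, and composing maps of the state space. The algorithms count how many trajectories can cross a piece of the chain without meeting. While this number stays the same, the trajectories follow lanes that can be identified locally. Each stage of the algorithm lowers the number by one.

The next section gives the definitions and the main theorem. Section 3 treats the simple case of chains without evidence. Sections 4 and 5 give the algorithms for the MPE and for posterior marginals, and Section 6 proves the matching hardness result. Section 7 discusses related work, and Section 8 concludes.

## 2 CHAIN NETWORKS AND CIRCUITS

A *chain network* has hidden variables $S_0,\dots,S_n$ with $r$ states each, and evidence $E=\{E_1=e_1,\dots,E_n=e_n\}$. It is described by the matrices
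$$A_t(u,v)=\Pr(S_t=v,\ E_t=e_t\mid S_{t-1}=u),$$
with the prior multiplied into $A_1$. Our algorithms accept arbitrary nonnegative matrices.

Form a graph with a *layer* of $r$ vertices for each $t$, and an edge of weight $A(x,y)$ for each positive entry. The weight of a path is the product of its edge weights. Let $P(x,y)$ be the total weight of the paths from $x$ to $y$, with $P(x,x)=1$. An MPE is a heaviest path from the first layer to the last. Both $\Pr(E)$ and the posterior marginals are obtained from $P$ by a few sums, products and ratios. An estimate has *error* $\varepsilon$ if it is within a factor $1+\varepsilon$ of the true value in both directions.

A *transition diagram* is a set $H$ of directed graphs on the states. A chain is *over* $H$ if, for each $t$, the positive entries of $A_t$ are edges of one member of $H$. Let $M(H)$ be the monoid generated by the partial functions on states whose graphs lie in a member of $H$. We call $H$ *solvable* if every group in $M(H)$ is solvable.

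A group in $M(H)$ acts faithfully on the image of its identity element. It can be pictured by placing tokens on distinct states, moving them simultaneously along edges without collisions, and returning them to the same set of states. So $H$ is solvable if $r\le4$. It is also solvable if each strongly connected component of the union of its graphs has at most four states, as in left-to-right models.

Call a function *shallow* if it has circuits of constant depth and polynomial size, built from unbounded fan-in Boolean gates, majority gates, and gates that multiply a sequence of elements of $M(H)$. Without the last kind of gate, this is the class $\mathrm{TC}^0$. Circuits of fan-in two and depth $O(\log n)$ define $\mathrm{NC}^1\supseteq\mathrm{TC}^0$. All circuit classes here are nonuniform. We use three known facts.

**(A)** Counting, sorting, comparison, division, and sums and products of polynomially many rationals are in $\mathrm{TC}^0$ (see Hesse, Allender, and Barrington 2002).

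**(B)** A product of $(\log n)^{O(1)}$ matrices of fixed size is in $\mathrm{TC}^0$. Indeed, a product of $\log n$ matrices expands into polynomially many terms, and this step can be repeated.

**(C)** Products in a fixed finite monoid are in $\mathrm{NC}^1$, and in $\mathrm{TC}^0$ if all its groups are solvable (Barrington and Thérien 1988).

**Theorem 1.** *Fix $r$, $H$ and $k$. For chains over $H$ with at most $n$ steps, whose entries are ratios of $n$-bit integers, the following are shallow:*

*(a) finding an exact MPE;*

*(b) estimating every $P(x,y)$ with error $n^{-k}$, and hence also $\Pr(E)$ and, when $\Pr(E)>0$, every posterior marginal.*

*If $H$ is solvable, both problems are in $\mathrm{TC}^0$. Otherwise both are $\mathrm{NC}^1$-complete.*

The upper bounds in the last two sentences follow from (a), (b) and fact (C). A network given with a junction tree that is a path, with clique tables of bounded size, becomes a chain by treating each clique as one variable. It therefore also has an exact MPE algorithm of Boolean depth $O(\log n)$.

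Both algorithms delete vertices and *mark* layers. Paths always refer to the current graph. Marked layers are numbered consecutively. The part of the graph between two of them, ends included, is an *interval*, and an interval between consecutive ones is a *block*. The *width* is the largest number of vertices remaining in a marked layer. Constants may depend on $r$, and $n$ is assumed large.

## 3 AN EXAMPLE: CHAINS WITHOUT EVIDENCE

Without evidence, the matrices are stochastic. Every vertex can choose its successor at random, all at once, before it knows whether it will be visited.

**Lemma 2.** *Suppose we are given a start vertex and transition probabilities supported on the edges of a chain over $H$. Let $W$ be a shallow function of the input and the resulting random path, with $0\le W\le O(1)$. Then computing $\mathbb E W$ to additive error $n^{-k}$ is shallow.*

*Proof.* The choices in each layer form an element of $M(H)$, so product gates recover the path. Polynomially many random bits make the sampling bias exponentially small. Average $W$ over polynomially many independent paths. By Hoeffding's inequality, the failure probability can be made smaller than the reciprocal of the number of inputs. Some fixed choice of random bits then works for all inputs satisfying the hypothesis, as in Adleman (1978). ∎

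With evidence, the lemma applies only after we have found suitable transition probabilities. These are determined by the backward messages, which are what we want to compute. We first remove this circularity for maxima, where the structure is easier to see.

## 4 MOST PROBABLE EXPLANATIONS

### 4.1 PATHS WITH FEW SWITCHES

Give the edges distinct indices $i(e)$. The *score* of a set of edges is the pair $(\prod_e A(e),\sum_e2^{i(e)})$, ordered lexicographically. Distinct sets have distinct scores.

A *geodesic* is the path of best score between its endpoints. Subpaths of geodesics are geodesics. Hence the common vertices of two geodesics, if any, form one contiguous subpath.

Suppose the width is at most $\rho$. A *link* is a geodesic across one block, and a *matching* is a set of $\rho$ vertex-disjoint links in a block. The block's *default* is its matching of best score, or the empty set if it has no matching. A default defines an element of $M(H)$. A link outside the default is a *switch*. Put $K=\rho^4\rho!$.

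**Lemma 3.** *Consider all geodesics from marked layer $s$ to marked layer $t$. Either together they use fewer than $\rho$ vertices of some marked layer in $[s,t]$, or each has at most $K$ switches.*

*Proof.* Suppose they use $\rho$ vertices in every marked layer. Call a block *quiet* if every two of these geodesics either coincide throughout it or are disjoint throughout it. There are at most $\rho^2$ geodesics, and each pair spoils at most two blocks. So fewer than $\rho^4$ blocks are not quiet.

In a run of quiet blocks, the geodesics form $\rho$ disjoint *strands*. Each block of the run therefore has a matching, and the defaults join up into $\rho$ disjoint *lanes*. At each marked layer, record the bijection sending each strand to the lane that it occupies.

Suppose this bijection is the same at two layers. Between them, strands and lanes join the same pairs of endpoints. The lanes have total score at least that of the strands, while each strand scores at least as well as its lane. So the scores agree, and strands and lanes are identical between these layers.

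It follows that every block containing a switch produces a bijection not seen earlier in the run. Each run has at most $\rho!-1$ such blocks, and there are at most $\rho^4$ runs. Adding the blocks that are not quiet gives the bound. ∎

### 4.2 REDUCING THE WIDTH

Try all endpoints $a,b$ in parallel, deleting the other vertices of the first and last layers. We maintain three properties: the end layers are marked, all links are known, and no vertex of the geodesic from $a$ to $b$ has been deleted. Initially every layer is marked and the width is at most $r$. At width one we concatenate the links; if one is missing, there is no path. Table 1 lowers the width from $\rho\ge2$ to $\rho-1$.

```
NARROW
1. compute the default of every block
2. for all marked layers s < t, in parallel, and all their endpoints,
     find the best sequence of links with at most K switches
3. for each s, find the first t = f(s) at which line 2 misses a geodesic
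4. for each s with f(s) finite, choose a marked layer u(s) in [s, f(s)]
     where the geodesics from s to f(s) use fewer than rho vertices,
     and delete its other vertices
5. keep marks only on the end layers and the layers u(s); recompute links
```
*Table 1: One Stage of the MPE Algorithm.*

In line 2, a candidate is specified by its start and its list of switches. There are $n^{O(K)}$ candidates. Product gates follow the defaults between switches, and fact (A) compares scores.

In line 3, extend the answers for $(s,t-1)$ by one link in the best possible way, and compare with the answers for $(s,t)$. By induction on $t$, the extensions are the true geodesics up to and including the first disagreement. That disagreement is at $f(s)$; if there is none, put $f(s)=\infty$. All comparisons are made in parallel, and we obtain the geodesics from $s$ to every $t\le f(s)$.

Lemma 3 supplies the layer $u(s)$ in line 4. The geodesic from $a$ to $b$ restricts to a geodesic from $s$ to $f(s)$, so it survives all deletions.

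Finally, let $s<t$ be consecutive layers that remain marked. Either $f(s+1)=\infty$ or $t\le u(s+1)\le f(s+1)$. In both cases the geodesics from $s+1$ to $t$ are known, and one more link gives those from $s$ to $t$. No vertex strictly between these layers was deleted, so these are the new links.

Each stage is shallow, and there are at most $r-1$ stages. This proves Theorem 1(a). The same proof finds shortest paths when edges have additive lengths written in binary.

## 5 POSTERIOR MARGINALS

For sums we cannot simply discard vertices, since all of them may contribute. We replace geodesics by random paths, and measure progress by how likely those paths are to meet.

### 5.1 COLLISIONS

The *bridge* from $x$ to $y$ is a random path between them, chosen with probability proportional to its weight. For an interval $I$, let $\theta_j(I)$ be the probability that $j$ independent bridges across $I$ are pairwise vertex-disjoint, maximized over their endpoints. Put $\theta_j(I)=0$ if no path crosses $I$.

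If subintervals $I_1,I_2,\dots$ of $I$ share no block, conditioning on the positions at their ends gives
$$\theta_j(I)\le\prod_i\theta_j(I_i).\tag{1}$$

Call $P(x,y)$ *local* if no marked layer lies strictly between $x$ and $y$. We prove the following statement for all $0\le j\le\rho\le r$.

**Proposition $T(\rho,j)$.** *For every $k$ there is a $k'$ such that the following is shallow. The input is a marked chain over $H$ of width at most $\rho$, in which every block has $\theta_{j+1}\le n^{-2}$, together with estimates of the local values with error $n^{-k'}$. The output is an estimate of every $P(x,y)$ with error $n^{-k}$.*

When $j=\rho$, the condition on blocks is automatic. Thus $T(r,r)$, with all layers marked, is Theorem 1(b).

It suffices to treat $x,y$ in marked layers, since local values supply the two ends. When $j=0$, no path crosses a block, and there is nothing to compute. We now derive $T(\rho,j)$ from $T(\rho,j-1)$ and $T(\rho-1,\rho-1)$.

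The proof uses the constants
$$R=2r^2+1,\qquad \kappa=\tfrac12r^{-2R},\qquad \alpha=\kappa(2r)^{-6},\qquad \mu=\tfrac12\kappa\alpha^2,$$
$$\Lambda=8(\kappa\alpha)^{-2},\qquad \beta=\kappa^r/(4\Lambda),\qquad \eta=(\beta\mu/2)^{3r\cdot r!}.$$
Assume $n\ge1/\eta$. Call $I$ *calm* if $\theta_j(I)\ge1-\eta$.

Through Section 5.3, fix a calm interval $I$, and independent bridges $X^1,\dots,X^j$ that are disjoint with probability at least $1-\eta$. These are used only in the analysis. Write $X^c_t$ for the position in marked layer $t$, and $h_c(x)$ for the total weight from $x$ to the endpoint of $X^c$. Each $X^c$ is a Markov chain, with
$$\Pr(X^c_t=y\mid X^c_s=x)=P(x,y)\,h_c(y)/h_c(x).\tag{2}$$

A vertex $x$ of marked layer $t$ is *$\delta$-typical for $c$* if $\Pr(X^c_t=x)\ge\delta$. Since $\eta<\mu^2$, no vertex is $\mu$-typical for two indices. Let $v^c_t$ be a most likely value of $X^c_t$; it is $(1/r)$-typical.

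We use the usual coupling inequality. If two independent walks with the same transition probabilities meet by time $t$ with probability at least $1-d$, then their distributions at time $t$ differ by at most $d$ at each vertex.

**Lemma 4.**

*(a) With probability at least $1-3\eta$, the bridge $X^c$ meets an independent copy of itself in every block of $I$.*

*(b) If $x,y$ are $\delta$-typical for $c$ in marked layers $s<t$, and $\delta\ge\mu$, then (2) is at least $\delta/2$.*

*(c) If $x,y$ lie in marked layers $t,t+1$ of $I$ and $P(x,y)>0$, then for some $c$,*
$$P(x,v^c_{t+1})\,P(v^c_t,y)\ \ge\ \frac1{2r}\,P(x,y)\,P(v^c_t,v^c_{t+1}).\tag{3}$$

*Proof.* (a) Except with probability $2\eta$, each of the two copies forms a disjoint family with the other $j-1$ bridges. If the copies also miss each other in some block, then $j+1$ bridges are disjoint there. Summed over the blocks, this has probability at most $1/n\le\eta$.

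(b) Condition one copy on passing through $x$. It meets the other in block $[s,s+1]$ except with probability $3\eta/\delta\le\delta/2$. Apply the coupling inequality.

(c) The bridges from $v^c_t$ to $v^c_{t+1}$, for $c=1,\dots,j$, arise by conditioning the $X^c$ on an event of probability at least $(2r^2)^{-j}$. So they are disjoint with probability at least $3/4$. Add an independent bridge from $x$ to $y$. Since $\theta_{j+1}\le1/4$ on this block, it meets one of them with probability at least $1/2$, and some particular one with probability at least $1/(2r)$. Exchanging the tails of two paths at their first meeting is a weight-preserving injection, which gives (3). ∎

### 5.2 FINDING TYPICAL VERTICES

We next find a sequence of typical vertices without knowing the bridges. The possible ambiguity is a place where the bridges could cheaply trade positions.

An *exchange* consists of marked layers $s<t$ of $I$, vertices $y^c$ in layer $s$ and $z^c$ in layer $t$ that are $\mu$-typical for $c$, for each $c$, and a permutation $\sigma\ne\mathrm{id}$ with
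$$\prod_cP(y^c,z^{\sigma(c)})\ \ge\ \beta\prod_cP(y^c,z^c).$$

**Lemma 5.** *There are no $(r!)^2$ exchanges on pairwise disjoint intervals.*

*Proof.* Otherwise $r!$ of them have the same $\sigma$. Take $e$ of these, where $e\le r!$ is the order of $\sigma$, and index their vertices in time order. By Lemma 4(b), the event that every $X^c$ visits
$$y_1^c,\ z_1^c,\ y_2^c,\ z_2^c,\ \dots,\ z_e^c$$
has probability at least $(\mu/2)^{2ej}$. Compare it with the event that every $X^c$ visits
$$y_1^c,\ z_1^{\sigma(c)},\ y_2^{\sigma(c)},\ z_2^{\sigma^2(c)},\ \dots,\ z_e^{\sigma^e(c)}=z_e^c.$$
Each walk has the same first and last vertex in both events. The factors $P$ between exchanges are only permuted, and each exchange changes their product by a factor of at least $\beta$. By (2), the second event has probability at least $\beta^e(\mu/2)^{2ej}$.

Choose $c$ with $\sigma(c)\ne c$. By independence, $X^c$ and $X^{\sigma(c)}$ both visit $z_1^{\sigma(c)}$ with probability at least $\mu\beta^e(\mu/2)^{2ej}>\eta$, a contradiction. ∎

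The *window* of $t$ is $[t-R,t+R]$. Call $t$ *regular* if its window lies in $I$ and contains no exchange. By Lemma 5, all but $N=O(1)$ marked layers of $I$ are regular.

The *weight* of a pairing between $j$ vertices of one layer and $j$ of another is the product of the corresponding values of $P$. A pairing is *$\Lambda$-dominant* if its weight is positive and at least $\Lambda$ times that of every other pairing of the same vertices. For each $t$, the algorithm does the following, using estimated values.

1. Look for a $2\Lambda$-dominant pairing between $j$ vertices at each end of the window of $t$.
2. For each pair choose a *route*: a sequence $x_{t-R},\dots,x_{t+R}$ between its endpoints, one vertex per marked layer, maximizing $\prod_uP(x_u,x_{u+1})$. Let $V_t$ be the set of vertices of these routes in layer $t$.
3. Let $\pi_t$ be the heaviest pairing of $V_t$ with $V_{t+1}$. If this is undefined, or is not in $M(H)$, let $\pi_t$ be the empty function.

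Each step compares constantly many numbers. With sufficiently accurate inputs, all the ratios compared are correct within a factor of two. So a pairing found in step 1 is truly $\Lambda$-dominant, and each route has product at least $\kappa P(x_{t-R},x_{t+R})$. It follows that every part of a route satisfies
$$\prod_{u=s}^{s'-1}P(x_u,x_{u+1})\ \ge\ \kappa P(x_s,x_{s'}).\tag{4}$$

**Lemma 6.** *If $t$ is regular, then $V_t$ consists of one $\mu$-typical vertex for each index $c$. If $t+1$ is also regular, then $\pi_t$ pairs vertices of the same index.*

*Proof.* Since the window has no exchange, pairing $v^c_{t-R}$ with $v^c_{t+R}$ is $4\Lambda$-dominant. So step 1 finds some pairing.

*Each route is mostly typical.* Label each block of a route with an index satisfying (3). Suppose blocks $[u,u+1]$ and $[w,w+1]$, with $u<w$, have the same label $c$. Write $v_i=v^c_i$, let $Q=\prod_{i=u+1}^{w-1}P(x_i,x_{i+1})$, and put
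$$F=P(x_u,v_{u+1})P(v_{u+1},v_w)P(v_w,x_{w+1}),\qquad G=P(v_u,x_{u+1})\,Q\,P(x_w,v_{w+1}).$$
Multiply the two instances of (3), and then use (4) and Lemma 4(b). This gives
$$FG\ \ge\ (2r)^{-2}\cdot\kappa P(x_u,x_{w+1})\cdot(2r)^{-3}\,\frac{h_c(v_u)}{h_c(v_{w+1})}.$$
But $F\le P(x_u,x_{w+1})$. By (2), the probability that $X^c$ visits $v_u,x_{u+1},\dots,x_w,v_{w+1}$ is therefore at least $\kappa(2r)^{-5}/r\ge\alpha$. Thus $x_{u+1},\dots,x_w$ are $\alpha$-typical for $c$.

Call a block *good* if, on every route, its label also occurs both earlier and later. In a good block, both vertices of each route are $\alpha$-typical for its label. At most $2j^2<R$ blocks are not good, so there is a good block on each side of $t$.

*The labels in a good block are distinct.* Suppose two routes had the same label there. By (2) and Lemma 4(b), crossing them in that block multiplies their product by at least $\alpha^2/4$. By (4), the transposed pairing would have at least $\kappa^2\alpha^2/4>1/\Lambda$ times the weight of the chosen one. This contradicts dominance.

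*The labels agree on the two sides of $t$.* Take outer ends $s<t<s'$ of a good block on each side. Let $y^c$ and $z^c$ be the route vertices with label $c$ in these layers. The routes join $y^c$ to $z^{\sigma(c)}$ for some permutation $\sigma$. If $\sigma\ne\mathrm{id}$, reconnect them by joining each $y^c$ to $z^c$. By (4), the weight of the resulting pairing, divided by that of the chosen one, is at least
$$\kappa^j\prod_cP(y^c,z^c)\Big/\prod_cP(y^c,z^{\sigma(c)}).$$
This is at most one, so we have an exchange, contrary to regularity.

Hence each route has $x_s$ and $x_{s'}$ $\alpha$-typical for the same $c$. By (2), (4) and Lemma 4(b), $X^c$ visits $x_s,x_t,x_{s'}$ with probability at least $\alpha\cdot\kappa\alpha/2=\mu$. This proves the first claim.

For the second claim, there is no exchange on $[t,t+1]$, so step 3 selects the pairing by index. The $X^c$ follow this pairing with probability at least $(\mu^2/2)^j>\eta$. They therefore sometimes do so along disjoint paths, and the pairing belongs to $M(H)$. ∎

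### 5.3 SUMMING ALONG TYPICAL VERTICES

Given an interval $J$, pick a vertex of $V_s$ in its first layer $s$, and follow the maps $\pi_t$ using product gates. This gives a set $\Gamma$ with one vertex $\gamma_t$ in each marked layer of $J$. If $J\subseteq I$ and all its marked layers are regular, then all the $\gamma_t$ are $\mu$-typical for a single index $c$.

For vertices $x$ before $y$ in $J$, let $q(x,y)$ be the total weight of the paths between them whose interior vertices avoid $\Gamma$. Deleting $\Gamma$ from $J$ leaves width at most $\rho-1$ and does not change the remaining local values. So $T(\rho-1,\rho-1)$, followed by adding a first and a last edge, estimates every $q(x,y)$ to any desired inverse-polynomial error.

Put $Z(s,t)=P(\gamma_s,\gamma_t)$. Splitting paths at their first and last visits to $\Gamma$ expresses each $P(x,y)$ as a sum of $O(n^2)$ products of at most three values of $q$ and $Z$. It remains to find $Z$.

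**Lemma 7.** *If the $\gamma_t$ are $\mu$-typical for one index $c$, then estimating $Z$ to any inverse-polynomial error is shallow, given sufficiently accurate estimates of $q$ and the local values.*

*Proof.* Renumber the marked layers so that we want $Z(0,T)$, with $T\ge1$. We construct an approximate backward message, and use it for importance sampling with bounded weights. For now assume exact inputs.

*A summable bound on memory.* Let $p(s,t)=\Pr(X^c_t=\gamma_t\mid X^c_s=\gamma_s)$, which is at least $\mu/2$. For $s\le T-2$, start independent walks at $\gamma_s$ and $\gamma_{s+1}$, with the transition probabilities of $X^c$. Let $d_s$ be the probability that they do not meet in block $[s+1,s+2]$. By coupling,
$$|p(s,t)-p(s+1,t)|\le d_s\qquad(t\ge s+2).\tag{5}$$

We claim that $\sum_sd_s=O(1)$. Take independent copies $X,X'$ of $X^c$. Let $D_s$ be the event that $X_s=X'_s=\gamma_s$, that $X'_{s+1}=\gamma_{s+1}$, and that they do not meet in $[s+1,s+2]$. Then $\Pr(D_s)\ge\mu^3d_s/2$.

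Consider only $s$ of one parity. By Lemma 4(a), the probability that any $D_s$ occurs is at most $3\eta$. After an occurrence of $D_s$, another requires both walks to be at $\gamma_u$ for some first $u\ge s+2$, and then to miss each other in a later block. By the Markov property, its conditional probability is at most $3\eta/\mu^2\le1/2$. So the expected number of occurrences is at most $6\eta$ for each parity, proving the claim.

*The approximate message.* Define $g(\gamma_T)=1$, $g(\gamma_{T-1})=Z(T-1,T)$, and
$$g(\gamma_s)=g(\gamma_{s+1})\,\frac{Z(s,s+2)}{Z(s+1,s+2)}\qquad(s\le T-2).$$
Each factor involves only two blocks, so these are iterated products of known numbers. Let $\psi_s=g(\gamma_s)/Z(s,T)$. Then $\psi_T=\psi_{T-1}=1$, and by (2),
$$\frac{\psi_s}{\psi_{s+1}}=\frac{p(s,s+2)}{p(s+1,s+2)}\cdot\frac{p(s+1,T)}{p(s,T)}.$$
By (5), the logarithm of this ratio has absolute value at most $4d_s/\mu$. Therefore
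$$\psi_s=\Theta(1),\qquad\sum_s|\psi_{s+1}-\psi_s|=O(1).\tag{6}$$

For every vertex $x$ of $[0,T]$, put $g^+(x)=\sum q(x,\gamma_t)g(\gamma_t)$, summed over those $\gamma_t$, $t\le T$, that are later than $x$. For $x\notin\Gamma$, put $g(x)=g^+(x)$. Splitting off the first edge shows that
$$g^+(x)=\sum_yA(x,y)g(y)\tag{7}$$
for all $x$ before the last layer.

*The sampler.* Walk from $\gamma_0$ with transition probabilities $A(x,y)g(y)/g^+(x)$. The walk ends at $\gamma_T$, and can follow any path between these vertices. Let $\lambda_s=g^+(\gamma_s)/g(\gamma_s)$, and let $W$ be the product of $\lambda_s$ over the visited $\gamma_s$ with $s<T$. The weight of a path divided by its probability telescopes to $g(\gamma_0)W$. Hence
$$Z(0,T)=g(\gamma_0)\,\mathbb EW,\qquad \mathbb EW=1/\psi_0=\Theta(1).\tag{8}$$

To bound $W$, let $Y$ be the true bridge from $\gamma_0$ to $\gamma_T$. Given that $Y$ visits $\gamma_s$, its next visit to $\Gamma$ is at $\gamma_t$ with probability
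$$\nu(s,t)=q(\gamma_s,\gamma_t)Z(t,T)/Z(s,T).$$
Thus $\lambda_s=\sum_t\nu(s,t)\psi_t/\psi_s$. For each $u<T$, exactly one pair of successive visits has $s\le u<t$, so
$$\sum_{s\le u<t}\Pr(Y_s=\gamma_s)\,\nu(s,t)=1.$$
Also $\Pr(Y_s=\gamma_s)=p(0,s)p(s,T)/p(0,T)\ge\mu^2/4$. Together with (6), this gives
$$\sum_s|\lambda_s-1|\ \le\ O(1)\sum_u|\psi_{u+1}-\psi_u|\sum_{s\le u<t}\nu(s,t)\ =\ O(1).$$
So $W=O(1)$ on every path, and Lemma 2 estimates (8).

*Inexact inputs.* Accurate enough inputs give an estimate of $g$ with error $1/n$, exact in the last layer. Use it in place of $g$, define $g^+$ by (7), and let $W$ be the product of $g^+(x)/g(x)$ over all nonfinal vertices of the walk. The first identity in (8) still holds exactly. Both $W$ and $g(\gamma_0)$ change by only a constant factor, so Lemma 2 still applies. ∎

We have described a shallow procedure $\mathrm{GUESS}(J)$, which proposes the matrix of values $P$ across $J$. On a single block it returns the given estimates, and if any step is undefined it returns the zero matrix. For any prescribed inverse polynomial $\varepsilon$, we have shown:

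> If $J$ lies in a calm interval and all its marked layers are regular, then $\mathrm{GUESS}(J)$ has error $\varepsilon$.

### 5.4 CHECKING THE GUESSES

The algorithm does not know which intervals are calm. It guesses on all dyadic intervals of blocks and checks the guesses against one another, as in Table 2. Put $L=(2N+1)\lceil2\eta^{-1}\ln n\rceil=O(\log n)$.

```
SUMS(rho, j)
1. compute GUESS(J) for every dyadic interval J, in parallel
2. say that J fails if its guess is not entrywise within a factor
     (1+eps)^3 of the product of the guesses for its two halves
3. list the minimal failing intervals from left to right
4. keep only the first mark, and the mark at the right end of
     every L-th listed interval
5. compute the new local values
6. return SUMS(rho, j-1)
```
*Table 2: One Stage of the Algorithm for Marginals. Single blocks never fail.*

*The new local values can be computed.* Call a dyadic interval *sound* if it contains no failing interval, itself included. By induction over its halves, its guess is within a factor $(1+\varepsilon)^{4n}$ of the truth.

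An interval $J$ with no new mark in its interior contains at most $L$ minimal failing intervals. Partition it into its maximal sound dyadic subintervals. The parent of each part either extends outside $J$ or contains one of those failing intervals. So there are $O(L\log n)$ parts, and fact (B) multiplies their guesses. The old local values supply any partial blocks at the ends. Choosing $\varepsilon$ small enough gives the accuracy required by $T(\rho,j-1)$.

*The new blocks have $\theta_j\le n^{-2}$.* A failing interval inside a calm interval contains a marked layer that is not regular. Otherwise its guess and those of its halves would all have error $\varepsilon$, and the test would pass.

Minimal failing intervals share no block, so each layer belongs to at most two of them. A calm interval therefore contains at most $2N$ of them. Thus every $2N+1$ consecutive listed intervals span an interval with $\theta_j<1-\eta$. By (1), each new block has
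$$\theta_j\le(1-\eta)^{L/(2N+1)}\le n^{-2}.$$

This proves $T(\rho,j)$. The recursion has constant depth, and the polynomially many calls to $T(\rho-1,\rho-1)$ in each stage run in parallel. Theorem 1(b) follows.

## 6 HARDNESS

Barrington (1989) proved that, for every finite nonsolvable group, every language in $\mathrm{NC}^1$ has a program of polynomial length over that group. Each instruction chooses one of two group elements according to one input bit. The product is a fixed element $g\ne1$ on accepted inputs, and the identity otherwise.

Suppose $M(H)$ contains a nonsolvable group $G$, of order $m$. Write its elements as words in the generating partial functions. The word $ab\,a^{m-1}b^{m-1}$ for a commutator has the same length as the word $a^mb^m$ for the identity. So each element of the commutator subgroup $G'$ has a word as long as some word for the identity. Padding each with the identity words of all the others gives all elements of $G'$ words of one common length.

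The group $G'$ is nonsolvable. Take a program over it, replace each instruction by the zero-one matrices of the selected word, and start at a state $u$ in the image of the identity with $g(u)\ne u$. The resulting chain over $H$ has exactly one path of positive weight. It ends at $g(u)$ if the input is accepted, and at $u$ otherwise. Either the MPE or a rough estimate of the last marginal decides the language. This completes the proof of Theorem 1. ∎

The approximation in Theorem 1(b) cannot be removed unless $\mathrm{TC}^0=\mathrm{NC}^1$, even for two states. The matrices $\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$ generate the nonsolvable group $SL_2(\mathbb F_5)$ modulo 5, so their exact products are $\mathrm{NC}^1$-hard (compare Allender et al. 1999). Halving them gives a chain with evidence.

## 7 RELATED WORK

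Pennock (1998) gives parallel inference in logarithmically many rounds of arithmetic. Fettweis and Meyr (1989) and Hassan, Särkkä, and García-Fernández (2021) use associative matrix products to parallelize Viterbi decoding and smoothing. With exact arithmetic, pairwise contraction has Boolean depth $O(\log^2n)$. For sums, Jung (1985) lowers this to $O(\log n\log^*n)$; Merrill et al. (2026) apply his bound to linear recurrent networks. Chinese remaindering, on which it rests, does not apply to maxima. Cheng, Huang, and Wu (2026) approximate a much larger class of monotone circuits in logarithmic depth with unbounded fan-in. Allender and Mertz (2019) and Allender, Krebs, and McKenzie (2017) study the complexity of automata that compute with minima and sums.

Theorem 1 extends the solvability criterion of Barrington (1989) and Barrington and Thérien (1988) from deterministic chains to weighted ones. Liu et al. (2023) use that criterion to explain how shallow transformers simulate automata. Maler (1995) decomposes probabilistic automata through random deterministic maps, the idea behind Section 3.

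Other short-span methods rely on forgetting. Maleki, Musuvathi, and Mytkowicz (2014) exploit max-plus products that converge to rank one, and Briand and Grubmüller (2026) exploit filter stability. Our algorithms need neither property.

Several ingredients of the proofs are classical. Counting the places where shortest paths branch appears in Coppersmith and Elkin (2006), and exchanging tails in Karlin and McGregor (1959). The bridges of Section 5 are a finite analogue of the asymptotically separated classes of a nonhomogeneous Mark&#8203;ov chain (Blackwell 1945; Sonin 2008). The sampler of Lemma 7 is an approximate Doob transform.

## 8 CONCLUSION AND FUTURE WORK

For a fixed transition diagram, exact MPE and approximate posterior inference in chains either have constant-depth threshold circuits or are $\mathrm{NC}^1$-complete. A finite group computation decides which.

This is a classification by depth, and the circuits are not practical: the degree of their polynomial size grows quickly with $r$. The circuits for marginals also rely on a nonconstructive choice of random bits. A smaller, deterministic construction would be valuable.

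The constant-depth result does not extend to polytrees unless $\mathrm{TC}^0=\mathrm{NC}^1$, since binary polytrees can evaluate Boolean formulas. Our methods leave open whether an exact MPE can be found in Boolean depth $O(\log n)$ on all networks given with a junction tree of bounded width.
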